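\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}

\newcommand{\nf}{\mathit{not}\;}
\newcommand{\rif}{\leftarrow}
\newcommand{\cn}[1]{\mathit{Cn}(#1)}
\newcommand{\lit}[1]{\mathit{lit}(#1)}

\title{Consistent Programs without Bicycles, Ladders\\
or Combs are Cautiously Monotonic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Turner showed that the answer sets for an order-consistent normal logic
program do not change when one of its consequences is added as a fact.
We allow any set of consequences to be added, and determine exactly which
dependency graphs give this guarantee. All consistent programs whose
dependencies lie within a given graph, finite or infinite, keep their
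answer sets if and only if the graph contains none of three patterns:
``bicycles,'' ``ladders'' and ``combs.'' Order-consistent programs avoid
all three, and so do some programs with odd cycles. In a finite graph only
bicycles can occur, and their absence is also necessary and sufficient for
all consistent programs on the graph to be cautiously monotonic in the
usual, one-atom sense.
\end{abstract}

\section{Introduction}

Under the answer set semantics \citep{gel88}, it is not always safe to
record a conclusion as a fact. \citet{dix91} gave the program
\[
 a \rif \nf b \qquad\quad b \rif c, \nf a \qquad\quad c \rif a\,.
\]
Its sole answer set is $\{a,c\}$. Once the conclusion $c$ is recorded,
$\{b,c\}$ is an answer set too, and $a$ can no longer be concluded. So
``cautious monotonicity'' fails.

\citet{tur01} proved that this cannot happen to an order-consistent
program: if $a$ is one of its consequences, adding the rule ${a\rif}$ leaves
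its answer sets as they were. Order-consistency is a condition on the
dependency graph. Turner also showed that it cannot be relaxed to absence
of odd cycles, even for programs known to be consistent. One would like to
know what the right condition on the graph is.

We answer this question for the form of the property in which any number
of consequences may be added, as in the cumulative inference operations of
\citet{mak89}. Write $P+A$ for ${P\cup\{a\rif\ : a\in A\}}$. Call $P$
\emph{strongly cumulative} if $P$ and $P+A$ have the same answer sets for
every set $A$ of consequences of $P$. An inconsistent program never has
this property, since adding all atoms makes it consistent. Say that $P$ is
a program \emph{on} a graph $G$ if its dependency graph is a subgraph
of~$G$. The three patterns named below are defined in
Section~\ref{sec:patterns}.

\begin{theorem}[Characterization Theorem]\label{thm:main}
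For any graph $G$, finite or infinite, the following are equivalent.
\begin{itemize}
\item Every consistent program on $G$ is strongly cumulative.
\item $G$ contains no bicycle, no ladder and no comb.
\end{itemize}
\end{theorem}

Order-consistent programs are consistent, and their graphs contain none of
the patterns. So we obtain Turner's theorem with a weaker hypothesis, for
arbitrary sets of consequences, and with a converse. The converse concerns
graphs: a particular program may be strongly cumulative although its graph
contains a pattern.

Ladders and combs contain infinite paths. Finite graphs have no such paths,
and neither do the graphs of finitely recursive programs \citep{bas09}, in
which each atom depends on finitely many others. In these cases we also get
an exact condition for ordinary cautious monotonicity.

\begin{corollary}[Bicycle Corollary]\label{cor:bicycle}
For any graph $G$ without infinite paths, the following are equivalent.
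\begin{itemize}
\item Every consistent program on $G$ is cautiously monotonic.
\item Every consistent program on $G$ is strongly cumulative.
\item $G$ contains no bicycle.
\end{itemize}
\end{corollary}

When there are infinite paths and just one atom is added, the condition of
Theorem~\ref{thm:main} is sufficient but not necessary. For that case we
prove a second sufficient condition, which also extends Turner's. A program
$P$ is \emph{super-coherent} \citep{alv14} if $P+F$ is consistent for every
set $F$ of atoms.

\begin{theorem}[Single Consequence Theorem]\label{thm:single}
If $a$ is a consequence of a super-coherent program $P$, and $a$ does not
depend negatively on itself, then $P$ and $P+\{a\}$ have the same answer
sets.
\end{theorem}

Turner's theorem is the closest earlier result we know. \citet{abr14}
relate failures of cautious monotonicity to failures to extend a model of
part of a program, but they classify semantics rather than programs. Most
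work on dependency graphs concerns the existence and number of models
\citep{fag94,you94,tri25}. In particular, \citet{pap97} ask when the
structure of a program alone guarantees a model, and our question is posed
in the same spirit. Related graph conditions have been found for fixed
points of Boolean networks \citep{ara08,ric18} and for kernels of infinite
digraphs \citep{dyr26}.

The proof of Theorem~\ref{thm:main} goes as follows. We first build a
counterexample on each pattern. Next we show that a graph with neither odd
cycles nor ladders has a part that is a tree of signed pieces. From this we
deduce that, for a consistent program avoiding the patterns, every
``justified'' set of literals extends to an answer set. Finally, given a
new answer set for $P+A$, we splice it with an answer set for $P$ to get a
justified set in which some atom of $A$ is false. That atom cannot have
been a consequence of $P$.

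\section{Normal Logic Programs}\label{sec:programs}

Fix a set of \emph{atoms}, of any cardinality. The two \emph{literals on}
an atom $b$ are $b$ and $\nf b$, and each is the \emph{complement} of the
other. A \emph{rule} $a\rif\ell_1,\dots,\ell_n$ has an atom $a$ as its
\emph{head} and a finite set of literals as its \emph{body}. Atom $b$ is a
\emph{positive subgoal} if $b$ is in the body, and a \emph{negated subgoal}
if $\nf b$ is. A \emph{program} is any set of rules.

For a set $X$ of atoms, the \emph{reduct} $P^X$ is obtained from $P$ by
dropping the rules with a negated subgoal in $X$ and erasing the negated
subgoals of the others. Let $\Gamma_P(X)$ be the least set of atoms closed
under $P^X$. Then $X$ is an \emph{answer set} for $P$ if $X=\Gamma_P(X)$,
and $P$ is \emph{consistent} if such an $X$ exists. The set $\cn{P}$ of
\emph{consequences} consists of the atoms common to all answer sets. We say
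$P$ is \emph{cautiously monotonic} if $\cn{P}\subseteq\cn{P+\{a\}}$
whenever $a\in\cn{P}$.

A set $J$ of literals without a complementary pair is \emph{justified} for
$P$ if the following hold.
\begin{itemize}
\item[(J1)] Each atom $a\in J$ can be given a natural number, its
\emph{rank}, and a \emph{supporting rule} in $P$ with head $a$, such that
the body of this rule is contained in $J$ and its positive subgoals have
lower rank than $a$.
\item[(J2)] If $\nf a\in J$, then every rule of $P$ with head $a$ has a
body literal whose complement is in $J$.
\end{itemize}
This notion is a relative of the partial stable models of \citet{sac90}.
Since bodies are finite, suitable ranks exist whenever there is no infinite
sequence of atoms in which each is followed by a positive subgoal of its
supporting rule. Equivalently, (J1) says that each atom in $J$ has a finite
derivation using rules whose bodies are contained in $J$. Hence the union
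of a chain of justified sets is justified.

Let $\lit{X}$ be the set of literals true in $X$. For this set, (J1) says
that $X\subseteq\Gamma_P(X)$ by derivations within $X$, and (J2) says that
$X$ is closed under $P^X$. So we have the following characterization, due
to \citet{fag94}.

\begin{fact}\label{fact:just}
$X$ is an answer set for $P$ if and only if $\lit{X}$ is justified for~$P$.
\end{fact}

It follows that an answer set for $P$ that contains $A$ is an answer set
for $P+A$. Thus, for $A\subseteq\cn{P}$, the only question is whether $P+A$
has additional answer sets.

\section{Dependency Graphs}\label{sec:graphs}

An \emph{edge} from atom $a$ to atom $b$ is a pair $(a,\ell)$, where $\ell$
is a literal on $b$. It is \emph{positive} if $\ell=b$ and \emph{negative}
otherwise. We allow $a=b$. A \emph{graph} is a set of atoms with a set of
edges between them, and $G[V]$ denotes the subgraph of $G$ induced by $V$.
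The \emph{dependency graph} of $P$ has the edge $(a,\ell)$ whenever $\ell$
is in the body of a rule with head $a$. Isolated atoms play no role, so we
assume that the graph $G$ of Theorem~\ref{thm:main} contains all atoms. If
a graph contains both $(a,b)$ and $(a,\nf b)$, these edges are
\emph{twins}, and each is \emph{twinned}.

Walks are directed. A \emph{path} is a walk that repeats no atom, and a
\emph{ray} is an infinite path with a first atom. A \emph{cycle} is a
closed walk with at least one edge that repeats no atom except at its ends.
Atom $a$ \emph{reaches} $b$ if there is a walk, possibly empty, from $a$ to
$b$. One set of atoms reaches another if some member of the first reaches
some member of the second. A walk is \emph{positive} if all its edges are.
A finite walk is \emph{even} or \emph{odd} according to its number of
negative edges. Atom $a$ \emph{depends negatively} on $b$ if there is an
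odd walk from $a$ to $b$.

Every odd closed walk contains an odd cycle. Exchanging an edge for its
twin changes the parity of a walk, so we have the following.

\begin{fact}\label{fact:twin}
In a graph without odd cycles, no twinned edge lies on a closed walk.
\end{fact}

An edge $(a,\ell)$ \emph{agrees} with a set $S$ of atoms if $a$ and $\ell$
have the same truth value in $S$. Modulo~2, the number of negative edges in
a walk equals the number of disagreeing edges, plus one if exactly one end
of the walk is in $S$. In particular, a closed walk is odd just when it has
an odd number of disagreeing edges. In a strongly connected graph without
odd cycles, all edges agree with the set of atoms reached from a fixed atom
by even walks.

A program is \emph{signed} \citep{kun89} if all edges of its dependency
graph agree with some one set. It is \emph{order-consistent} \citep{sat90}
if atoms can be mapped to ordinals so that $b$ is mapped below $a$ whenever
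walks of both parities lead from $a$ to $b$. \citet{fag94} proved that
every order-consistent program is consistent. In particular, every signed
program is.

A \emph{tail} is an infinite walk that always leaves a given atom by the
same edge, takes negative edges infinitely often, and contains no odd
cycle. So a tail either is a ray or \emph{ends in} an even cycle with a
negative edge, which it repeats forever. Every final segment of a tail is a
tail. The next lemma adapts the familiar argument that multiple models
require an even cycle \citep{you94,ara08}.

\begin{lemma}[Tail Lemma]\label{lem:tail}
Let $J$ be justified for $P$ and let $Y$ be an answer set for $P$. Let
$\Delta$ be the set of atoms on which $J$ has a literal false in $Y$. Every
atom of $\Delta$ starts a tail, in the dependency graph of $P$, that stays
in $\Delta$ and whose edges agree with $Y$. Moreover, the positive edges of
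this tail between atoms outside $Y$ lower the rank in $J$.
\end{lemma}

\begin{proof}
We choose an edge $(a,\ell)$ for each $a\in\Delta$. If $a\notin Y$, then
$a\in J$, and its supporting rule in $J$ has a body literal $\ell$ false in
$Y$. If $a\in Y$, then $\nf a\in J$, so its supporting rule in $\lit{Y}$
has a body literal $\ell$ whose complement is in $J$. In both cases the
edge leads to $\Delta$ and agrees with $Y$. So every cycle of chosen edges
is even. A positive chosen edge either stays outside $Y$ and lowers the
rank in $J$, or stays inside $Y$ and lowers the rank in $\lit{Y}$. Hence an
infinite walk along chosen edges takes negative edges infinitely often.
\end{proof}

\section{Bicycles, Ladders and Combs}\label{sec:patterns}

A \emph{bicycle} is a tail $u_0,u_1,\dots$ that never returns to $u_0$,
together with an edge from some $u_j$ to $u_0$ such that
$u_0,\dots,u_j,u_0$ is an odd cycle. We allow $j=0$. (The name is borrowed
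from a similar shape in the work of \citet{chv92} on satisfiability.) The
graph of Dix's program is a bicycle, with tail $c,a,b,a,b,\dots$ and extra
edge $(b,c)$.

A \emph{bypass} of a ray is a path from one of its atoms to a later one
that has at least one inner atom, has no inner atom on the ray, and differs
in parity from the segment of the ray between its ends. A \emph{ladder} is
a ray with an infinite sequence of pairwise disjoint bypasses, such that
each ends before the next begins, with a negative edge of the ray in
between. For example, let $P_1$ consist of the following rules, for all
$n\geq0$.
\[
 a_n\rif b_n \qquad a_n\rif\nf c_n \qquad c_n\rif b_n \qquad
 b_n\rif\nf d_n \qquad d_n\rif\nf a_{n+1}
\]
Its graph is a ladder with bypasses $a_n,c_n,b_n$. Its only answer set
consists of all $a_n$, $b_n$ and $c_n$. After every $c_n$ is added, the set
of all $c_n$ and $d_n$ is an answer set as well.

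A \emph{spine} is a positive ray, together with twins for infinitely many
of its edges. A \emph{tooth} at an atom $x$ of a spine is a tail that
starts at $x$ and leaves every other spine atom it visits by the edge of
the positive ray. A tooth cannot visit a spine atom beyond $x$, since it
would be positive from then on. So either it is \emph{open}, never meeting
the spine again, or it is \emph{closed}: it returns at or before $x$ and
follows the spine to $x$, completing an even cycle with a negative edge. A
\emph{comb} is a spine with teeth at infinitely many of its atoms. The
graph of the following program is a comb.
\[
 a_n\rif a_{n+1} \qquad a_n\rif\nf a_{n+1} \qquad a_n\rif p \qquad
 p\rif\nf q \qquad q\rif\nf p
\]
The first two families of rules form an inconsistent program due to
\citet{fag94}. The whole program has one answer set, which contains $p$ and
all $a_n$. Adding all $a_n$ creates another, with $q$ in place of $p$.

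The graph of an order-consistent program contains none of the patterns.
Indeed, a bicycle has an odd cycle, and a ladder or a spine has an infinite
sequence of atoms each joined to the next by walks of both parities.

On the other hand, a finite graph avoids the patterns whenever no odd cycle
reaches an even cycle with a negative edge. Even this much is not required.
The consistent program
\[
 a\rif\nf b \qquad\quad b\rif\nf a \qquad\quad a\rif b
\]
has an odd cycle and an even cycle on the same two atoms. It has no
bicycle, because every tail returns to its first atom. The following lemma
describes how odd cycles can occur in the absence of bicycles.

\begin{lemma}[Bicycle Lemma]\label{lem:bicycle}
Let $G$ contain no bicycle.
\begin{itemize}
\item[(a)] If an odd cycle $C$ reaches a tail, then the tail ends in a
cycle that meets~$C$.
\item[(b)] Let $E$ be a cycle with a negative edge, all of whose edges
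agree with a set $X$, and let $K$ be the strongly connected component
containing $E$. Delete from $G[K]$ the edges that have both ends on $E$
and disagree with $X$. The resulting graph is strongly connected and has no
odd cycle.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Otherwise some final segment $\tau$ of the tail is disjoint from $C$.
Take a shortest path from $C$ to $\tau$, and let $u$ be its first atom.
Start at the successor of $u$ on $C$, go along $C$ to $u$, take the path,
and then follow $\tau$. This tail and the edge of $C$ leaving $u$ form a
bicycle.

(b) The edges of $E$ remain, so the graph is still strongly connected.
Suppose it has an odd cycle $C$. By (a), $C$ meets $E$. Cut $C$ into pieces
at the atoms of $E$. Some piece, from $w$ to $w'$ say, has an odd number of
edges that disagree with $X$. It is not a single edge, since such edges
were deleted. Start at its first inner atom $u_0$, follow it to $w'$, and
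then go around $E$ forever. The edge of $C$ from $w$ to $u_0$ closes an odd
cycle with this tail, so we have a bicycle.
\end{proof}

Exactness has a computational price: deciding whether a finite graph
contains a bicycle is NP-complete. (Compare the results of \citet{fic12} on
even cycles.) Membership in NP is clear. For hardness, recall that it is
NP-complete to decide whether a digraph with distinct vertices
$s_1,t_1,s_2,t_2$ has vertex-disjoint paths from $s_1$ to $t_1$ and from
$s_2$ to $t_2$ \citep{for80}. Make its edges positive, take a new atom $c$,
and add $(t_1,\nf s_2)$, $(t_2,\nf s_1)$, $(c,s_1)$ and $(c,\nf c)$. The
paths exist just when there is an even cycle with a negative edge. Every
finite bicycle contains such a cycle, and here any such cycle forms a
bicycle with the two edges leaving~$c$.

\section{Each Pattern Carries a Counterexample}\label{sec:necessity}

Call a set $X$ \emph{supported} if an atom belongs to $X$ exactly when it
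is the head of a rule whose body is true in $X$. By Fact~\ref{fact:just},
answer sets are supported, and the converse holds when the dependency graph
has no infinite positive walk.

\begin{proposition}\label{prop:bl}
If $G$ contains a bicycle or a ladder, then there are a consistent program
$P$ on $G$ and a set $A\subseteq\cn{P}$ such that
$\cn{P}\not\subseteq\cn{P+A}$. In the case of a bicycle, $A$ can be taken
to be a singleton.
\end{proposition}

\begin{proof}
We use only the atoms and edges of the pattern. Call the extra edge of a
bicycle, or the first edge of a bypass, \emph{special}. Call the atom it
leaves a \emph{fork}, and let $A$ be the set of atoms entered by special
edges. Every atom is left by exactly one nonspecial edge, and no nonspecial
edge enters $A$.

Assign truth values along the tail or ray, and then backwards along the
bypasses, to get a set $Y$ with which all nonspecial edges agree. By the
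parity conditions, the special edges disagree with $Y$. The complement of
$Y$ within the pattern has the same properties. So we may assume
$A\subseteq Y$. (In a ladder, one of the two sets contains infinitely many
atoms of $A$, and we discard the other bypasses.)

Let $P$ have the rule $a\rif\ell$ for each edge $(a,\ell)$, except that for
a fork $a\notin Y$ the two rules $a\rif\ell$ and $a\rif\ell'$ are replaced
by the single rule $a\rif\ell,\ell'$. Neither pattern has an infinite
positive walk, so the answer sets for $P$ and for $P+A$ are their supported
sets.

Given a set $X$ of atoms of the pattern, say that an atom is \emph{changed}
if its truth values in $X$ and $Y$ differ. Inspection of the rules shows
that $X$ is supported for $P$ just when the following conditions hold.
\begin{itemize}
\item An atom other than a fork is changed if and only if its successor is.
\item A fork is changed if and only if its nonspecial successor is changed
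and its special successor is not.
\end{itemize}
They hold when nothing is changed. We claim they hold in no other case.

In a bicycle, $u_0,\dots,u_j$ are all changed or all unchanged. The
condition at the fork $u_j$ shows that they are unchanged, and then that
$u_{j+1}$ is unchanged. Hence so is the rest of the tail. In a ladder, each
successor of a fork is changed just when the last atom of its bypass is. So
no fork is changed, and since every atom leads to a fork, no atom is. Thus
$Y$ is the only answer set for $P$, and $A\subseteq\cn{P}$.

Now change exactly the atoms outside $A$. The conditions hold at all these
atoms, so the resulting set is an answer set for $P+A$. Some nonspecial
negative edge has both ends outside $A$. One of its ends is in $Y$, and is
not a consequence of $P+A$.
\end{proof}

\begin{proposition}\label{prop:comb}
If $G$ contains a comb, then some consistent program on $G$ is not strongly
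cumulative.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:bl} we may assume there is no bicycle. Using the
negative twins turns the spine into a tail that is a ray. By the Bicycle
Lemma no odd cycle reaches it, so no twinned edge of the spine lies on a
closed walk of $G$.

Keep infinitely many teeth, all open or all closed, at atoms
$x_0,x_1,\dots$ of the spine. We can choose them, along with twinned spine
edges $(k_n,u_n)$, so that $u_n\leq x_n<k_{n+1}$ in the order of the spine.
Let $\Sigma$ be the set of spine atoms from $k_0$ on, and let $L$ be the
set of atoms of these teeth that are off the spine. We will choose one edge
leaving each atom of $L$, and a set $S\subseteq L$, so that the chosen
edges and the first edges of the teeth agree with $X=\Sigma\cup S$.

Suppose the teeth are closed. Since no edge $(k_n,u_n)$ lies on a closed
walk, they are pairwise disjoint, and the tooth at $x_n$ returns to the
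spine in the segment $[u_n,x_n]$. Its path from $x_n$ to the point of
return is even and has a negative edge. Choose the edges of the teeth, and
let $S$ consist of the inner atoms of these paths that are preceded by an
even number of negative edges.

Suppose the teeth are open. For each atom of $L$, choose the edge used by
the earliest tooth that contains it. Along a walk of chosen edges, the
index of this earliest tooth never increases. So an infinite such walk
eventually follows a single tooth, and is a tail. Within a weakly connected
component of the chosen edges, any two of these tails merge. In each
component, assign truth values along one tail and extend backwards. This
gives a set $S$ with which all chosen edges agree. Replacing $S$ by
$L\setminus S$ if necessary, we may assume that the first edges of
infinitely many teeth agree with $X$. Keep $L$ and its chosen edges, retain
only the corresponding $x_n$, $k_n$ and $u_n$, renumber them, and start
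$\Sigma$ at the new $k_0$.

In either case, form $P$ as follows. Take the rule $a\rif\ell$ for each
chosen edge $(a,\ell)$ and for each edge $(a,\ell)$ of the positive ray on
$\Sigma$. To the body of the rule for $x_n$, add the literal of the first
edge of its tooth. Finally, add the rules $k_n\rif\nf u_n$. Let
$A=\{k_0,k_1,\dots\}$. Since $P$ contains both $k_n\rif u_n$ and
$k_n\rif\nf u_n$, we have $A\subseteq\cn{P}$.

Obtain $Y$ from $X$ by reversing the truth values on $L$ and on all the
segments $[u_n,x_n]$. Then $Y$ is supported for $P$, with $k_n$ supported
by $k_n\rif\nf u_n$. Also $X$ is supported for $P+A$, with $k_n$ supported
by ${k_n\rif}$. Without the edges $(k_n,u_n)$, the graph of $P$ has no
infinite positive walk. Hence $Y$ is an answer set for $P$, and $X$ is an
answer set for $P+A$. But every rule of $P^X$ with head in $\Sigma$ has the
next spine atom as a subgoal. So $\Gamma_P(X)$ is disjoint from $\Sigma$,
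and $X$ is not an answer set for $P$.
\end{proof}

\section{Graphs without Odd Cycles or Ladders have Roots}\label{sec:roots}

Call an atom $r$ of a graph a \emph{root} if, whenever an even walk and an
odd walk lead from $r$ to the same atom, their union contains a pair of
twins. A walk \emph{crosses} a pair of twins if it uses one of the two
edges.

\begin{lemma}[Root Lemma]\label{lem:root}
Let $H$ be a nonempty graph with no odd cycle and no ladder.
\begin{itemize}
\item[(a)] $H$ has a root.
\item[(b)] Every atom reached from a root is a root.
\item[(c)] Any two walks from a root to the same atom cross the same pairs
of twins.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Suppose not. Then there are atoms $a_0,a_1,\dots$ and, for each $n$, an
even and an odd walk from $a_n$ to $a_{n+1}$ whose union contains no twins.
Let $H'$ be the union of all these walks. It contains no twins either: if
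an edge were used at one stage and its twin at a later stage, the edge
would lie on a closed walk, contrary to Fact~\ref{fact:twin}. We work in
$H'$. Note that $a_{n+1}$ does not reach $a_n$, since there is no odd
closed walk.

Concatenate the even walks. The resulting infinite walk visits each atom
finitely often. Starting at $a_0$, leave each atom by the edge that follows
its last occurrence. This gives a ray, and the omitted portions are closed
walks through atoms of the ray. So for each $n$ the ray has an atom $b_n$
that reaches $a_n$ and is reached from it. Take a set $S$ with which all
edges of the ray agree.

There are walks of both parities from $b_n$ to $b_{n+1}$, so one of them
has an odd number of edges that disagree with $S$. Cut it into pieces at
the atoms of the ray. Some piece, from $u$ to $v$ say, has an odd number of
disagreeing edges. Then $v$ comes after $u$ on the ray, since otherwise we
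would get an odd closed walk. Removing closed subwalks, which are even,
turns this piece into a path. The path has no inner atom on the ray, and
differs in parity from the segment of the ray from $u$ to $v$. Let $D_n$ be
the union of the path and the segment, and call these its two sides. At
least one side has an inner atom, because $H'$ has no twins.

Every atom of $D_n$ is reached from $a_n$ and reaches $a_{n+1}$. So $D_m$
does not reach $D_n$ when $m\geq n+2$. Hence $D_0,D_2,D_4,\dots$ are
pairwise disjoint and occur in this order along the ray. Reroute the ray
through the odd side of each of $D_2,D_6,\dots$. In each of
$D_0,D_4,\dots$, route it so that the unused side has an inner atom. The
unused sides of $D_0,D_4,\dots$ then form a ladder with the new ray, which
is a contradiction.

(b) Suppose a root $r$ reaches $s$, and two walks witness that $s$ is not a
root. Prefix to both the same path from $r$ to $s$. By
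Fact~\ref{fact:twin}, no edge of this path has its twin later in either
walk. So the extended walks witness that $r$ is not a root, which is
absurd.

(c) Suppose the first walk crosses a pair that the second does not. By
Fact~\ref{fact:twin} it does so only once. At every other pair, let both
walks use the positive edge. At this pair, choose the edge so that the
walks differ in parity. This contradicts the definition of a root.
\end{proof}

The next proof uses a decomposition into signed programs, as Turner's proof
does. Here the decomposition need not be well-founded.

\begin{lemma}\label{lem:blocks}
Let $H$ be a nonempty graph with no odd cycle, no ladder and no spine. For
every program $Q$ on $H$, some nonempty set of literals on atoms of $H$ is
justified.
\end{lemma}

\begin{proof}
Take a root $r$, and let $U$ be the set of atoms it reaches. Partition $U$
into \emph{blocks} according to the set of pairs of twins crossed by walks
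from $r$. This is well defined, by the Root Lemma. An edge that is not
twinned stays in its block. By Fact~\ref{fact:twin}, a twinned edge leads
to a block whose set of pairs has one more member.

Each block other than that of $r$ is entered by exactly one pair. For if
two pairs entered it, each would be crossed by a walk leading to the other,
and they would lie on a closed walk. So the blocks form a tree, and the
only edges that leave a block are the twins leading to its children. The
\emph{entry} of a block is the atom at which its pair enters it. The entry
of the top block is $r$.

Let $S$ be the set of atoms reached from $r$ by even walks that use no
negative twinned edge. Since $r$ is a root, all edges within blocks agree
with $S$.

Let $B$ be a block, and let $f$ assign truth values to the entries of its
children. Take the rules of $Q$ with head in $B$, drop those with a body
literal that $f$ makes false, and erase the body literals that $f$ makes
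true. The resulting program $Q_{B,f}$ has all its atoms in $B$. So it is
signed, and therefore consistent.

Consider functions $\sigma$ that assign to each block a nonempty set of
truth values. Define $\Phi(\sigma)(B)$ to be the set of values taken by the
entry of $B$ in answer sets for programs $Q_{B,f}$, where $f$ gives the
entry of each child $C$ a value in $\sigma(C)$. This set is nonempty, and
$\Phi$ is monotone. Start with the function that allows both values
everywhere, and iterate $\Phi$, taking intersections at limit ordinals. The
sets decrease, and remain nonempty because they are finite. So we arrive at
a fixpoint $\sigma$.

Now work down the tree. Choose a value allowed by $\sigma$ for $r$. Given
an allowed value for the entry of $B$, choose an assignment $f$ of allowed
values to the entries of its children, and an answer set for $Q_{B,f}$ in
which the entry of $B$ has the given value. Let $W$ be the union of the
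chosen answer sets, and let $J$ consist of the literals on $U$ that are
true in $W$.

Then $J$ satisfies (J2). Each atom of $W$ has a supporting rule with body
in $J$, whose positive subgoals are either atoms of lower rank in the same
block or entries of child blocks. An infinite sequence of such subgoals
would therefore be a positive ray with infinitely many twinned edges. Since
there is no spine, (J1) holds too.
\end{proof}

\section{Justified Sets Extend to Answer Sets}\label{sec:extension}

\begin{lemma}[Extension Lemma]\label{lem:ext}
Let $G$ contain no bicycle, ladder or comb, and let $P$ be a consistent
program on $G$. Every justified set for $P$ is contained in $\lit{W}$ for
some answer set $W$ for $P$.
\end{lemma}

\begin{proof}
By Zorn's lemma, extend the given set to a maximal justified set $J$. Let
$Z$ be the set of atoms on which $J$ has no literal. By
Fact~\ref{fact:just}, it suffices to show that $Z$ is empty. Suppose it is
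not. Take an answer set $Y$ for $P$, and define $\Delta$ as in the Tail
Lemma. Note that $\Delta$ is disjoint from $Z$.

Let $Z_0$ be the set of atoms of $Z$ from which no path leads through $Z$
to $\Delta$. An edge from $Z_0$ leads either to $Z_0$ or to an atom on
which $J$ has the literal true in $Y$. So we may add to $J$ the literals on
$Z_0$ that are true in $Y$, with their supporting rules from $\lit{Y}$, and
the result is justified. By maximality, $Z_0$ is empty. Thus from every
atom of $Z$ a path leads through $Z$ to $\Delta$, where it can be continued
by a tail within $\Delta$.

By part (a) of the Bicycle Lemma, it follows that $G[Z]$ has no odd cycle.

Suppose $G[Z]$ has a spine, and consider any of its twinned edges. From a
spine atom beyond this edge, take a path through $Z$ to $\Delta$. By
Fact~\ref{fact:twin}, the last spine atom on the path is also beyond the
edge. The rest of the path, continued by a tail within $\Delta$, is a tooth
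at that atom. Since the twinned edge was arbitrary, we have a comb. So
$G[Z]$ has no spine.

Let $Q$ consist of the rules of $P$ that have head in $Z$ and no body
literal whose complement is in $J$, with the body literals that belong to
$J$ erased. This is a program on $G[Z]$. By Lemma~\ref{lem:blocks}, some
nonempty set $J'$ of literals on $Z$ is justified for $Q$. Then $J\cup J'$
is justified for $P$, contrary to the maximality of~$J$.
\end{proof}

\section{Proof of Characterization Theorem}\label{sec:proof}

\begin{quote}
\noindent{\it Restatement of Theorem~\ref{thm:main}.}
Every consistent program on $G$ is strongly cumulative if and only if $G$
contains no bicycle, no ladder and no comb.
\end{quote}

\begin{proof}
Necessity is given by Propositions~\ref{prop:bl} and~\ref{prop:comb}. For
sufficiency, assume $G$ contains none of the patterns. Let $P$ be a
consistent program on $G$, let $A\subseteq\cn{P}$, and let $X$ be an answer
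set for $P+A$. Fix supporting rules in $P+A$ and ranks for $\lit{X}$. We
have $\Gamma_P(X)\subseteq X$. Take
\[
 M=X\setminus\Gamma_P(X)\,,\qquad B=A\cap M\,.
\]
We assume that $M$ is nonempty and derive a contradiction.

The supporting rule of an atom in $M\setminus B$ belongs to $P$, so it has
a positive subgoal in $M$. This gives our first observation.
\begin{itemize}
\item[(1)] From each atom of $M$, a positive path within $M$ leads to $B$,
and ranks in $\lit{X}$ decrease along it.
\end{itemize}

Let $V$ be the set of atoms that reach $B$ in $G$. Then $M\subseteq V$, and
no edge enters $V$ from outside. The atoms of $X\setminus V$ belong to
$\Gamma_P(X)$, and their derivations stay outside $V$. So the literals of
$\lit{X}$ on atoms outside $V$ form a justified set for $P$. By the
Extension Lemma, $P$ has an answer set $Y$ that coincides with $X$ outside
$V$. Fix supporting rules in $P$ and ranks for $\lit{Y}$. Take
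\[
 \Delta=(X\setminus Y)\cup(Y\setminus X)\,,\qquad N=M\cap Y\,.
\]
These are disjoint subsets of $V$. Since $A\subseteq X\cap Y$, we have
$B\subseteq N$ and $A\cap\Delta=\emptyset$.

Both $X$ and $Y$ are answer sets for $P+A$, and an edge within $\Delta$
agrees with $X$ just when it agrees with $Y$. So the Tail Lemma yields the
following.
\begin{itemize}
\item[(2)] Each atom of $\Delta$ starts a tail within $\Delta$ whose edges
agree with $X$, and whose positive edges between atoms of $X$ lower the
rank in $\lit{X}$.
\end{itemize}

We now splice $X$ and $Y$. To literals of three kinds we assign other
literals, called their \emph{reasons}.
\begin{itemize}
\item A literal is of the \emph{first kind} if it is true in $Y$. The
reasons for such an atom are the body literals of its supporting rule in
$\lit{Y}$. For such a literal $\nf a$, choose from each rule of $P$ with
head $a$ a body literal false in $Y$, and take its complement as a reason.
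\item A literal is of the \emph{second kind} if it is true in $X$ and false
in $Y$. Its reasons are defined in the same way, with $X$ in place of $Y$.
The supporting rules used here belong to $P$, because
$A\cap\Delta=\emptyset$.
\item A literal is of the \emph{third kind} if it is $\nf k$ with $k\in N$.
Since $k\notin\Gamma_P(X)$, each rule of $P$ with head $k$ has a negated
subgoal $u\in X$ or a positive subgoal $u\notin\Gamma_P(X)$. Choose one
such subgoal from each rule, and take as a reason $u$ in the former case
and $\nf u$ in the latter.
\end{itemize}
The reasons for a literal of the first kind are true in $Y$, and those for
a literal of the second kind are true in $X$. So they are of the first two
kinds. A reason for a literal of the third kind is either true in $X$ or
$Y$, or again of the third kind.

A step from a literal on $a$ to one of its reasons follows the edge
$(a,\ell)$ of $G$, where $\ell$ is the body literal involved. This edge
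agrees with a set $S$ just when the literal and its reason have the same
truth value in $S$. It is negative just when exactly one of the two is an
atom.

For $k\in N$, consider the reason for $\nf k$ chosen from the supporting
rule of $k$ in $\lit{Y}$. It is false in $Y$. So it is of the second kind,
or else it is $\nf u$ for some $u\in N$ of lower rank in $\lit{Y}$. Hence
we have the following.
\begin{itemize}
\item[(3)] For each $k\in N$, a chain of reasons leads from $\nf k$,
through literals of the third kind, to a literal of the second kind. In
particular, $k$ reaches~$\Delta$.
\end{itemize}

For $c\in B$, let $J_c$ be the least set that contains $\nf c$ and the
reasons for all its members. Suppose $J_c$ has no complementary pair. It
satisfies (J2) for $P$ by construction. It satisfies (J1) as well: a
sequence of positive subgoals lowers the rank in $\lit{X}$ while it is
outside $Y$, and once in $Y$ it stays there and lowers the rank in
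$\lit{Y}$. By the Extension Lemma, some answer set for $P$ omits $c$,
although $c\in\cn{P}$. So $J_c$ has a complementary pair. On an atom
outside $V$, only the literal true in $Y$ is of any of the three kinds.
Therefore:
\begin{itemize}
\item[(4)] For each $c\in B$, the set $J_c$ contains both literals on some
atom of $V$.
\end{itemize}
A chain of reasons that ends on an atom of $V$ follows a walk in $G[V]$. We
consider two cases.

\medskip\noindent\emph{Case 1: $G[V]$ has an odd cycle $C$.}
Let $K$ be the set of atoms of $V$ reached from $C$. Each of them reaches
$B$, and so, by (3) and (2), reaches a tail. By the Bicycle Lemma this tail
ends in a cycle that meets $C$. Thus $K$ is the strongly connected
component of $G$ containing $C$.

Take $c\in B\cap K$. By (3), take a chain of reasons from $\nf c$ to a
literal of the second kind, on an atom $d$. By (2), take a tail $\tau$ from
$d$. It lies in $K\cap\Delta$ and, by the Bicycle Lemma, ends in a cycle
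$E$. Delete from $G[K]$ the edges that have both ends on $E$ and disagree
with $X$. By part (b) of that lemma, all remaining edges agree with some
set $S\subseteq K$. The edges of $\tau$ remain, so they agree with both $S$
and $X$. Replacing $S$ by $K\setminus S$ if necessary, we may assume that
$S$ coincides with $X$ on $\tau$.

The last literal of our chain is true in $X$, hence in $S$. The edges of
the chain start in $N$, so they do not start on $E$ and were not deleted.
It follows that $\nf c$ is true in $S$.

Now let $\ell\in J_c$ be a literal on an atom of $K$ that is true in $S$,
and consider a step from $\ell$ to a reason on an atom of $K$. If $\ell$ is
on an atom of $E$, then it is true in $X$ and its atom is in $\Delta$, so
it is of the second kind. Its reason is then true in $X$, and the edge
agrees with $X$. So whether or not $\ell$ is on an atom of $E$, the edge
was not deleted, and the reason is true in $S$. By induction, all literals
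of $J_c$ on atoms of $V$ are true in $S$. This contradicts (4).

\medskip\noindent\emph{Case 2: $G[V]$ has no odd cycle.}
We work in $G[V]$, where Fact~\ref{fact:twin} and the Root Lemma apply, and
construct a comb. First we prove the following.
\begin{itemize}
\item[(5)] If $c\in B$ is a root, then a positive path within $N$ leads
from $c$ to an atom $k$ that has twin edges to an atom of $M$.
\end{itemize}
By (4), there is a finite sequence of literals that begins with $\nf c$, in
which every later member is a reason for an earlier one, and which contains
a complementary pair. Take a shortest such sequence, so that there is no
complementary pair before its last member. Within it, take chains of
reasons from $\nf c$ to the two complementary literals. They follow walks
of different parity. Since $c$ is a root, the union of these walks contains
twin edges, from $k$ to $u$ say.

The two corresponding steps start from literals on $k$ that precede the
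last member. So they start from the same literal, which has both $u$ and
$\nf u$ as reasons. That literal must be of the third kind, with $u\in X$
and $u\notin\Gamma_P(X)$. Thus $u\in M$. A literal of the third kind is a
reason only for literals of the third kind, so the chain from $\nf c$ to
$\nf k$ follows a positive walk within $N$. This proves (5).

Since every atom of $V$ reaches $B$, the Root Lemma gives a root
$u_0\in B$. Suppose a root $u_n\in M$ has been defined. By (1), take a path
from $u_n$ to some $c\in B$, which is also a root. By (5), take a path
within $N$ from $c$ to an atom $k_n$ with twin edges to some
$u_{n+1}\in M$. Then $u_{n+1}$ is a root too. Let $\Sigma_n$ be the path
from $u_n$ to $k_n$ that follows the first path until it meets the second,
and then follows the second. Since $N\cap\Delta=\emptyset$, ranks in
$\lit{X}$ decrease along $\Sigma_n$ up to any atom it has in~$\Delta$.

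By Fact~\ref{fact:twin}, $\Sigma_n$ does not reach $\Sigma_m$ when $m<n$.
So these paths are disjoint, and together with the twins from each $k_n$ to
$u_{n+1}$ they form a spine. All its atoms are roots and belong to $M$.

Fix $n$. By (3), $k_n$ reaches a tail $\tau$ as described in (2). This tail
meets at most one of the paths $\Sigma_m$. Otherwise part of it would lead
from some $\Sigma_m$ to a later one. By part (c) of the Root Lemma it would
then cross the twins leaving $k_m$, whereas $k_m\notin\Delta$.

If a final segment of $\tau$ is disjoint from the spine, take a shortest
path from $k_n$ to that segment. Start at the last spine atom on this path,
follow the path, and continue along $\tau$. This is an open tooth.

Otherwise $\tau$ visits some $\Sigma_m$ infinitely often, so it ends in a
cycle $E$ that meets $\Sigma_m$. Let $x$ be the last atom of $\Sigma_m$
that is on $E$. Follow $E$ from $x$ until it next meets the spine, and then
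follow $\Sigma_m$ to $x$. This cycle is even, as are all cycles in $G[V]$.
Suppose it is positive. Since $x\in X$ and the edges of $E$ agree with $X$,
its first part stays in $X$, and lowers the rank in $\lit{X}$ by (2). Since
$x\in\Delta$, every edge of its second part lowers that rank too. This is
impossible. So the cycle has a negative edge, and gives a closed tooth
at~$x$.

Either way, there is a tooth at a spine atom reached from $k_n$, which must
lie on some $\Sigma_m$ with $m\geq n$. Since $n$ was arbitrary, $G$
contains a comb, contrary to assumption.

\medskip
Both cases are impossible. So $M$ is empty, and $X$ is an answer set
for~$P$.
\end{proof}

The Bicycle Corollary follows. A graph without rays has no ladder or comb,
so its third condition implies its second. The second clearly implies the
first, and the first implies the third by Proposition~\ref{prop:bl}.

\section{Proof of Single Consequence Theorem}\label{sec:single}

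\begin{quote}
\noindent{\it Restatement of Theorem~\ref{thm:single}.}
If $P$ is super-coherent, $a\in\cn{P}$, and $a$ lies on no odd closed walk
in the dependency graph of $P$, then $P$ and $P+\{a\}$ have the same answer
sets.
\end{quote}

\begin{proof}
Let $X$ be an answer set for $P+\{a\}$. Take $X'=\Gamma_P(X)$ and
$M=X\setminus X'$, and suppose $M$ is nonempty. Observation (1) of the
previous proof used no assumption on the graph. So $a\in M$, and a positive
path leads from each atom of $M$ to~$a$.

Assign reasons to the literals true in $X'$ as follows. For $b\in X'$, take
the body of a rule of $P$ whose reduct derives $b$ at the earliest possible
stage in the construction of $X'$. For $\nf b$ with $b\notin X'$, choose
from each rule of $P$ with head $b$ either a negated subgoal $u\in X$,
giving the reason $u$, or a positive subgoal $u\notin X'$, giving the
reason $\nf u$. Every reason is either true in $X'$ or an atom of $M$.

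A chain of reasons from $\nf a$ to an atom follows an odd walk. If that
atom were in $M$, then $a$ would lie on an odd closed walk. So closing
$\{\nf a\}$ under reasons produces only literals true in $X'$, and the
resulting set $J$ is justified for~$P$.

Let $F$ be the set of atoms that belong to $J$, and let $W$ be an answer
set for $P+F$. We claim that $J\subseteq\lit{W}$. Certainly $F\subseteq W$.
Suppose $\nf b\in J$ and $b\in W$, with $b$ of least rank in $\lit{W}$.
Since $b\notin F$, its supporting rule is in $P$. By (J2), this rule has
either a negated subgoal in $F$ or a positive subgoal $u$ with
$\nf u\in J$. The former contradicts $F\subseteq W$, and the latter
contradicts the choice of~$b$.

Now use the supporting rules of $J$ for the atoms of $F$, and those of
$\lit{W}$ for the other atoms of $W$. This shows that $\lit{W}$ is
justified for $P$. So $W$ is an answer set for $P$ that omits $a$, which is
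a contradiction.
\end{proof}

Adding facts does not alter the edges of the dependency graph. So by Fages'
theorem, Theorem~\ref{thm:single} applies to every consequence of every
order-consistent program.

It also applies to every program on the graph of $P_1$ from
Section~\ref{sec:patterns}. In that graph finitely many edges leave each
atom, so supportedness at an atom is expressed by a propositional formula.
Any finitely many of these formulas can be satisfied, because there are no
cycles. By compactness there is a supported set, and it is an answer set
because there is no infinite positive walk. Thus all programs on this
ladder are super-coherent and cautiously monotonic. Yet $P_1$ loses
consequences when all the atoms $c_n$ are added together. So
Theorem~\ref{thm:single} does not extend to infinite sets of consequences.

\end{document}
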